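# A SHORT PROOF OF THE PARTITION THEOREM FOR DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

> A class of square integrable functions is Donsker if its restrictions to the cells of a countable measurable partition are Donsker and the expected suprema of their empirical processes have summable bounds that do not depend on the sample size. We derive this theorem of van der Vaart (1996) from the definition of a Donsker class and the finite-dimensional central limit theorem. No envelope condition is used.

*Key words and phrases.* Donsker class, empirical process, partition of the sample space, finite-dimensional approximation.

**1. The partition theorem.** Throughout, $(\mathscr X,\mathscr A,P)$ is a probability space and $\mathscr F$ is a nonempty class of measurable, square integrable, real functions on it. The coordinates $X_1,X_2,\ldots$ of the infinite product of this space define the empirical process
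$$\mathbb G_nf=\frac1{\sqrt n}\sum_{i=1}^n\bigl(f(X_i)-Pf\bigr).$$
Write $l^\infty(\mathscr F)$ for the Banach space of maps $z\colon\mathscr F\to\mathbb R$ with finite norm $\|z\|_{\mathscr F}=\sup_f|z(f)|$. A Brownian bridge is a centered Gaussian process with covariance $Pfg-Pf\,Pg$. We say that $\mathscr F$ is *Donsker* if every $\mathbb G_n$ belongs to $l^\infty(\mathscr F)$ almost surely and there is a tight, Borel measurable Brownian bridge $\mathbb G$ in $l^\infty(\mathscr F)$ such that $\mathrm E^*h(\mathbb G_n)\to\mathrm Eh(\mathbb G)$ for all bounded continuous $h$.

The outer expectation $\mathrm E^*$ is the infimum of the expectations of measurable majorants. It is therefore monotone, unaffected by changes on null sets, and countably subadditive on nonnegative maps. For bounded $U$ and $V$ it satisfies $|\mathrm E^*U-\mathrm E^*V|\le\mathrm E^*|U-V|$.

Given disjoint measurable sets $\mathscr X_1,\mathscr X_2,\ldots$ with union $\mathscr X$, put $f_j=f1_{\mathscr X_j}$ and $\mathscr F_j=\{f_j\colon f\in\mathscr F\}$. The result below is Theorem 1.1 of van der Vaart (1996), where it is also assumed that $\mathscr F$ has an envelope $F$ with $P^*F<\infty$; see also van der Vaart and Wellner [(1996), Theorem 2.10.24].

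The original proof, which is the only one known to us, first assembles the limit from independent Brownian motions on the cells. This step uses convergence of moments of the suprema, the Itô–Nisio theorem and Sudakov's inequality. Finitely many cells are then handled by the theorem on sums of Donsker classes, which is deduced from the theorem on convex hulls. A diagonal argument, based on the metrizability of weak convergence, passes to all cells.

None of these results is needed. One inequality shows that $\mathbb G_n$ is nearly determined by finitely many of its coordinates. It is well known that this property implies the Donsker property, and the short proof is included in the Appendix.

THEOREM 1.1. *Assume that every $\mathscr F_j$ is Donsker and that*
$$\mathrm E^*\|\mathbb G_n\|_{\mathscr F_j}\le Cc_j\qquad\text{for all } n \text{ and } j,$$
*where $C$ is a constant and $\sum_{j}c_j<\infty$. Then $\mathscr F$ is Donsker.*

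PROOF. By dominated convergence $Pf=\sum_jPf_j$, so that at every sample point
$$\mathbb G_nf=\sum_{j=1}^\infty\mathbb G_nf_j,\qquad f\in\mathscr F.\tag{1}$$
In particular $\mathrm E^*\|\mathbb G_n\|_{\mathscr F}\le C\sum_jc_j$, and $\mathbb G_n$ is almost surely bounded. By Lemma A.1 it is enough to find maps $\pi\colon\mathscr F\to\mathscr F$ with finite range for which
$$\limsup_{n\to\infty}\mathrm E^*\bigl(1\wedge\|\mathbb G_n-\mathbb G_n\circ\pi\|_{\mathscr F}\bigr)\tag{2}$$
is arbitrarily small. Given $\varepsilon>0$, choose $k\ge1$ with $C\sum_{j>k}c_j\le\varepsilon$ and put $\delta=\varepsilon/k$.

For $j\le k$ let $\mathbb H_j$ be the tight limit of $\mathbb G_n$ in $l^\infty(\mathscr F_j)$. Take a finite $\delta$-net $A_j$ in a nonempty compact set that contains $\mathbb H_j$ with probability at least $1-\delta$, and let $d_j(z)=\min_{a\in A_j}\|z-a\|_{\mathscr F_j}$. Because $1\wedge d_j$ is bounded and continuous,
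$$\lim_{n\to\infty}\mathrm E^*\bigl(1\wedge d_j(\mathbb G_n)\bigr)=\mathrm E\bigl(1\wedge d_j(\mathbb H_j)\bigr)\le2\delta.\tag{3}$$

The finitely many functions $f\mapsto a(f_j)$, with $j\le k$ and $a\in A_j$, are bounded on $\mathscr F$. Rounding their values down to multiples of $\delta$ therefore sorts $\mathscr F$ into finitely many groups. Select one member of each group and let $\pi f$ be the selected member of the group of $f$. Then $|a(f_j)-a((\pi f)_j)|\le\delta$ for all these $j$ and $a$. Taking for $a$ a point of $A_j$ nearest to $\mathbb G_n$, we find
$$\bigl|\mathbb G_nf_j-\mathbb G_n(\pi f)_j\bigr|\le2d_j(\mathbb G_n)+\delta,\qquad f\in\mathscr F,\ j\le k.$$
Together with (1) this gives
$$\|\mathbb G_n-\mathbb G_n\circ\pi\|_{\mathscr F}\le\sum_{j\le k}\bigl(2d_j(\mathbb G_n)+\delta\bigr)+2\sum_{j>k}\|\mathbb G_n\|_{\mathscr F_j}.\tag{4}$$
Since $t\mapsto1\wedge t$ is subadditive on $[0,\infty]$, it follows from (3) and (4) that (2) is at most $5k\delta+2\varepsilon=7\varepsilon$. □

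The devices in this proof are classical. Finite-dimensional approximation as a criterion for the central limit theorem appears in Dudley and Philipp (1983) and Andersen and Dobrić (1987). Van der Vaart (1996) uses it in his appendix, for the union of two classes. The passage from a finite net of sample paths to a finite partition of the index set is taken from the standard treatment of asymptotic tightness; compare van der Vaart and Wellner [(1996), Section 1.5].

There are also two close relatives of the argument. In separable Banach spaces, Pisier showed that the central limit property is preserved under approximations that are small in mean, uniformly in $n$; see Ledoux and Talagrand [(1991), Section 10.1]. Dehling, Durieu and Tusche [(2014), Theorem 5.1] have an approximation theorem for nonmeasurable maps in which the limit need not be given in advance. That result could replace the Gaussian construction in the original proof, but convergence on finite unions of cells would remain to be shown. Our simplification is to treat the first $k$ cells and the remainder together in (4), so that this intermediate limit theorem is never required.

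Omitting the envelope condition adds little generality. On the event $\{X_1\notin\mathscr X_j\}$ we have $\|\mathbb G_1\|_{\mathscr F_j}=\|P\|_{\mathscr F_j}$. Unless some cell has probability 1, the hypothesis therefore yields
$$\|P\|_{\mathscr F}\le\sum_j\frac{Cc_j}{1-P(\mathscr X_j)}<\infty.$$
Then $\sup_f|f(X_1)|\le\|\mathbb G_1\|_{\mathscr F}+\|P\|_{\mathscr F}$ has finite outer expectation.

Some authors require of a Donsker class that $\mathbb G_n$ be bounded at every sample point, that is, $\|\delta_x-P\|_{\mathscr F}<\infty$ for every point mass $\delta_x$. The theorem also holds under this convention. The series $\sum_j\|\delta_x-P\|_{\mathscr F_j}$ then has finite terms, and it converges for some $x$ by the hypothesis for $n=1$. Changing $x$ alters at most two terms. Thus the series, which dominates $\|\delta_x-P\|_{\mathscr F}$, converges for all $x$.

**2. Overlapping pieces.** The original proof relies on the disjointness of the cells for the independence of its Brownian motions. In the proof of Theorem 1.1 above, the partition served only to produce (1). Other decompositions may therefore be used, with the Donsker property as defined at the start of Section 1.

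THEOREM 2.1. *Suppose that for every $f\in\mathscr F$ we are given measurable, square integrable functions $f_1,f_2,\ldots$ such that $f=\sum_jf_j$, both pointwise and in $L_1(P)$. If the classes $\mathscr F_j=\{f_j\colon f\in\mathscr F\}$ are Donsker and $\sum_j\sup_n\mathrm E^*\|\mathbb G_n\|_{\mathscr F_j}<\infty$, then $\mathscr F$ is Donsker.*

PROOF. The two modes of convergence give (1). The rest of the proof of Theorem 1.1 applies word for word. □

For example, one may take $f_j=f\phi_j$ for measurable functions $\phi_j\ge0$ with $\sum_j\phi_j=1$.

## APPENDIX

The following lemma is a form of the known criterion mentioned in Section 1; compare van der Vaart [(1998), Theorem 18.14]. It does not involve the partition, and we claim no novelty for it. Beyond elementary integration theory, its proof uses three facts: the multivariate central limit theorem, the existence of a Gaussian process with a given covariance, and the tightness of Borel probability measures on a separable Banach space.

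LEMMA A.1. *Let $\mathscr F$ be a class of measurable, square integrable functions on which every $\mathbb G_n$ is almost surely bounded. If* (2) *can be made arbitrarily small by maps $\pi\colon\mathscr F\to\mathscr F$ with finite range, then $\mathscr F$ is Donsker.*

PROOF. Write $\rho(y,z)=1\wedge\|y-z\|_{\mathscr F}$ and choose $\pi_m$ such that (2) is at most $2^{-m}$. Let $B$ be any Brownian bridge indexed by $\mathscr F$, with no requirement on its sample paths. By the central limit theorem, the finite-dimensional distributions of $\mathbb G_n$ converge to those of $B$. Since the maps $\pi_m$ have finite range,
$$\mathrm E\rho(B\circ\pi_m,B\circ\pi_{m+1})=\lim_{n\to\infty}\mathrm E\rho(\mathbb G_n\circ\pi_m,\mathbb G_n\circ\pi_{m+1})\le2^{-m}+2^{-m-1}.$$
These bounds are summable, so $B\circ\pi_m$ converges almost surely in $l^\infty(\mathscr F)$. Call the limit $\mathbb G$, and set it to zero on the exceptional event.

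Each $B\circ\pi_m$ is a random vector in a finite-dimensional subspace of $l^\infty(\mathscr F)$. Hence $\mathbb G$ is a Borel measurable map into the closed span of these subspaces. This span is separable, so $\mathbb G$ is tight. For fixed $f$ we also have
$$\mathrm E\bigl(1\wedge|Bf-B\pi_mf|\bigr)=\lim_{n\to\infty}\mathrm E\bigl(1\wedge|\mathbb G_nf-\mathbb G_n\pi_mf|\bigr)\le2^{-m}.$$
Thus $\mathbb Gf=Bf$ almost surely, and $\mathbb G$ is a Brownian bridge.

Suppose first that $|h(y)-h(z)|\le L\rho(y,z)$ for all $y$ and $z$. Then $\mathrm Eh(\mathbb G_n\circ\pi_m)\to\mathrm Eh(B\circ\pi_m)$ by finite-dimensional convergence, whence
$$\limsup_{n\to\infty}\bigl|\mathrm E^*h(\mathbb G_n)-\mathrm Eh(B\circ\pi_m)\bigr|\le L2^{-m}.$$
Letting $m\to\infty$ shows that $\mathrm E^*h(\mathbb G_n)\to\mathrm Eh(\mathbb G)$.

An arbitrary bounded continuous $h$ lies between the functions
$$z\mapsto\inf_y\{h(y)+L\rho(y,z)\}\qquad\text{and}\qquad z\mapsto\sup_y\{h(y)-L\rho(y,z)\}.$$
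Both are of the type just treated, are bounded by $\sup|h|$, and tend pointwise to $h$ as $L\to\infty$. Monotonicity of $\mathrm E^*$ and dominated convergence under the law of $\mathbb G$ extend the conclusion to $h$. □

## REFERENCES

ANDERSEN, N. T. and DOBRIĆ, V. (1987). The central limit theorem for stochastic processes. *Ann. Probab.* **15** 164–177.

DEHLING, H., DURIEU, O. and TUSCHE, M. (2014). Approximating class approach for empirical processes of dependent sequences indexed by functions. *Bernoulli* **20** 1372–1403.

DUDLEY, R. M. and PHILIPP, W. (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. *Z. Wahrsch. Verw. Gebiete* **62** 509–552.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces: Isoperimetry and Processes.* Springer, Berlin.

VAN DER VAART, A. W. (1996). New Donsker classes. *Ann. Probab.* **24** 2128–2140.

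VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
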